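# A Simple Solver for Dynamic Linear Programs with Aligned Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs with nonnegative packing and covering constraints, known as positive LPs, can be solved approximately in nearly linear time. When the input changes one entry at a time, one would like to maintain a solution at about the same total cost. Bhattacharya, Kiss and Saranurak (2023) achieved this for pure packing and pure covering LPs under monotone updates, and for positive LPs whose feasible region only grows. They left open the case of a positive LP whose feasible region shrinks.

In this work, we settle that case. We give a deterministic algorithm that maintains an $\epsilon$-approximate solution through $T$ restricting updates in total time $\tilde O(N/\epsilon^2+T)$, where $N$ is the size of the program. It follows the maximum-gap reduction of Kretzu, Ullrich and Efroni (2025), with a lazy log-barrier method as the online learner. The algorithm also applies to LPs with coefficients of arbitrary sign, which it solves to entrywise backward error $\epsilon$ with only logarithmic dependence on the range of the solution. Additionally, we prove a lower bound showing that it can attain the optimal number of variable changes, up to a constant factor.

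## 1 Introduction

Many allocation problems ask for a nonnegative vector that meets a list of demands without exceeding a list of capacities. Examples include load balancing, fractional perfect matching and nonnegative systems of equations. Such problems are positive LPs. They can be solved to relative error $\epsilon$ in nearly linear time, regardless of the size of their coefficients (Young, 2014). In applications the program rarely stays fixed: demands arrive, capacities drop and options disappear. Each of these updates is *restricting*, meaning that it can only shrink the feasible region.

Bhattacharya, Kiss and Saranurak (2023), henceforth BKS, initiated the study of general dynamic LPs of this kind. They showed that under the Strong Exponential Time Hypothesis (SETH), arbitrary updates essentially force recomputation from scratch. Monotone update sequences give four cases, since the program is either pure or mixed and the updates either relax or restrict. BKS obtained polylogarithmic amortized time in three of them. The fourth is our subject: *can a positive LP be maintained under restricting updates in nearly linear total time?*

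We answer this question affirmatively, using an idea from multi-objective optimization. Kretzu, Ullrich and Efroni (2025) study convex objectives that are *aligned*, in the sense of sharing a minimizer. They repeatedly pass the objective with the largest gap to an arbitrary online learner. The learner's regret then bounds the accumulated gap, however many objectives there are.

Under restricting updates, the constraints of all versions of the program are aligned, since the last feasible point satisfies every one of them. A single regret bound can therefore pay for the entire update sequence. The learner is ours to choose, and we design one whose regret bound also controls the running time.

| Program | Updates | Total time |
|---|---|---|
| Pure packing or covering (BKS) | relaxing, or restricting | $\tilde O((N+T)\,\mathrm{poly}(1/\epsilon))$ |
| Positive (BKS) | relaxing | $\tilde O((N+T)\,\mathrm{poly}(1/\epsilon))$ |
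| **Positive (Theorem 3)** | restricting | $\tilde O(N/\epsilon^2+T)$ |
| **Arbitrary signs (Theorem 2)** | aligned in $[\ell,u]^n$ | $O((N\ln(u/\ell)/\epsilon^2+T)\log N)$ |

*Table 1: Total time for $T$ updates to a program of size $N$ with $n$ variables. In the last row, $\epsilon$ is the entrywise backward error.*

We first define a scale-free version of the maximum gap, and prove that every deterministic algorithm must change $\Omega(n\log n/\epsilon^2)$ variables on some restricting sequence (Section 4). We then present our algorithm, `MG-LP`, and show that it attains this bound while running in nearly linear time (Section 5). Finally, we extend the guarantee to non-monotone sequences and to programs with an objective (Section 6).

## 2 Preliminaries: Dynamic Linear Programs

A *positive LP* asks for $x\in\mathbb R^n_{\ge0}$ with
$$Px\le p,\qquad Cx\ge c,$$
where $P$ and $C$ are nonnegative matrices. We assume that all right-hand sides and all nonzero coefficients always lie in $[1/U,U]$, for a known $U\ge1$. An *$\epsilon$-solution* is a vector $x\ge0$ with $Px\le(1+\epsilon)p$ and $Cx\ge(1-\epsilon)c$.

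A *restricting update* increases an entry of $P$ or $c$, decreases an entry of $C$ or $p$, or inserts a row. After each update, the algorithm must either hold an $\epsilon$-solution explicitly in memory or correctly declare the program infeasible. Updates may depend on the algorithm's state. The *recourse* is the total number of times that a coordinate of $x$ is changed.

We also consider general systems $Ax\le b$, whose rows $(a_i,b_i)$ have arbitrary signs, over a box $\mathcal X=[\ell,u]^n$ with $\ell>0$. Here an update may change any one entry of $A$ or $b$, insert a row, or delete a row.

**Definition 1 (Alignment).** A sequence of systems is *aligned* if some $x_\star\in\mathcal X$ satisfies all of them.

**Additional notations:** We write $L=\ln(u/\ell)$ and assume $L\ge1$. Absolute values of vectors and matrices are entrywise. A position $(i,j)$ is *stored* once its coefficient has been nonzero, and $d_j$ is the current number of stored positions in column $j$. The size $N$ is the total number of variables, rows and stored positions over the whole sequence. Arithmetic operations have unit cost, and Appendix B shows that short words suffice. The notation $\tilde O$ hides factors polylogarithmic in $N$, $U$ and $1/\epsilon$.

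## 3 Prior Work

Young (2001) gave width-independent algorithms for static positive LPs, and later a deterministic algorithm with running time $O(N\log N/\epsilon^2)$ (Young, 2014). Randomization improves this for dense inputs (Chekuri and Quanrud, 2018). These methods put multiplicative weights on the constraints and only ever increase the variables. BKS adapted this approach to relaxing updates. It is poorly suited to restricting updates, which can make an earlier increase invalid.

For pure packing or covering LPs, BKS instead put multiplicative weights on the variables and repair one violated row at a time. Their time bound uses the fact that all repairs push the weights in the same direction. In a mixed program, packing and covering rows push in opposite directions, so a variable can oscillate.

Related results cover special structure or other cost measures. Decremental matching admits fast algorithms (Bernstein et al., 2020; Jambulapati et al., 2022). Azar et al. (2013) treat arriving covering rows with nondecreasing variables, at a polylogarithmic loss in the packing rows. Bhattacharya, Buchbinder, Levin and Saranurak (2023) obtain competitive $\ell_1$ movement for changing positive LPs, without a nearly linear time bound. We know of no earlier nearly linear bound for positive LPs under restricting updates.

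Several of our ingredients are borrowed. We use the reduction in the learner-independent form of Kretzu et al. (2025, Lemma 2 and Corollary 1). Its ancestors include the relaxation method (Agmon, 1954) and mistake-bound learning (Littlestone, 1988). The log-barrier appears in row-action methods (Censor and Lent, 1987). In online learning it is known to give small-loss regret bounds (Foster et al., 2016), and it has been used with per-coordinate learning rates (Agarwal et al., 2017). Our lazy counters follow distributed threshold monitoring (Cormode et al., 2008), and lazy updates are also central to Young (2014). Our contribution is to weight the barrier by column sparsity, so that one potential pays for all oscillations and for all work on the matrix.

## 4 The Relative Maximum-Gap Metric & A Lower Bound

The gap $\langle a_i,x\rangle-b_i$ depends on how the row is scaled, so we normalize it. For $x\in\mathcal X$, let
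$$\mathrm{gap}_i(x):=\frac{\langle a_i,x\rangle-b_i}{\langle|a_i|,x\rangle},\qquad \mathrm{MG}(x):=\max_i\ \mathrm{gap}_i(x).$$
If $a_i=0$, the gap is $+\infty$ when $b_i<0$ and $0$ otherwise. An empty system has $\mathrm{MG}=0$. This metric measures entrywise backward error, in the sense of Oettli and Prager (1964).

**Claim 1.** *For $\epsilon\ge0$, we have $\mathrm{MG}(x)\le\epsilon$ if and only if $A'x\le b$ for some $A'$ with $|A'-A|\le\epsilon|A|$.*

*Proof.* Since $x>0$, the least value of $\langle a_i',x\rangle$ over the allowed perturbations is $\langle a_i,x\rangle-\epsilon\langle|a_i|,x\rangle$. ∎

How often must the variables move to keep every row approximately satisfied? A coordinate that moves monotonically through a polynomial range, by factors of $1+\epsilon$, changes $O(\log n/\epsilon)$ times. The next result shows that restricting updates force a further factor of $1/\epsilon$.

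**Theorem 1 (Lower Bound on Recourse).** *Let $n$ be sufficiently large and $n^{-1/5}\le\epsilon\le1/25$. For every deterministic algorithm that maintains an $\epsilon$-solution of a positive LP, there is a sequence of $\mathrm{poly}(n)$ row insertions, with $U=2n$, that keeps the program feasible and forces recourse $\Omega(n\log n/\epsilon^2)$.*

*Proof of Theorem 1.* Let $\delta=7\epsilon$ and $R=\lfloor\ln n/(64\delta^2)\rfloor$. Draw independent uniform signs $\sigma_j^t$, and define targets
$$z_j^0=1,\qquad z_j^t=z_j^{t-1}(1+\delta\sigma_j^t)\quad(1\le t\le R).$$
The adversary starts from the empty program and runs stages $t=0,\dots,R$. In stage $t$ it inspects the current solution $x$ and forms
$$S^+=\{j:x_j>(1+3\epsilon)z_j^t\},\qquad S^-=\{j:x_j<(1-3\epsilon)z_j^t\}.$$
It then acts as follows.

- If $|S^+|\ge n/8$, it inserts the packing row $\sum_{j\in S^+}x_j/z_j^t\le(1+\epsilon)|S^+|$ and inspects again.
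- Otherwise, if $|S^-|\ge n/8$, it inserts the covering row $\sum_{j\in S^-}x_j/z_j^t\ge(1-\epsilon)|S^-|$ and inspects again.
- Otherwise, the stage ends.

The adversary stops after $nR$ insertions or at the end of stage $R$, whichever comes first. By Lemma 3 (Appendix A), there is a choice of signs for which $z^R$ satisfies every inserted row and all targets lie in $[1/n,n]$. Fix such a choice. The program is then always feasible, and $U=2n$ is valid.

Since $(1+\epsilon)^2\le1+3\epsilon$ and $(1-\epsilon)^2\ge1-3\epsilon$, each insertion invalidates the current solution. If there are $nR$ insertions, the recourse is therefore at least $nR$.

Otherwise, all stages end. At the end of stage $t$, more than $3n/4$ coordinates lie in their windows $[(1-3\epsilon)z_j^t,(1+3\epsilon)z_j^t]$. Hence more than $n/2$ coordinates lie in their windows at the ends of both stage $t-1$ and stage $t$. Consecutive windows are disjoint, because
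$$(1+7\epsilon)(1-3\epsilon)>1+3\epsilon,\qquad(1-7\epsilon)(1+3\epsilon)<1-3\epsilon.$$
Each of these coordinates thus changes during stage $t$, and the recourse is at least $nR/2$. ∎

## 5 A Simple Solver for Aligned LPs

We now present `MG-LP` (Algorithm 1). Section 5.1 reduces its analysis to a regret bound, and Section 5.2 proves that bound. Section 5.3 gives the implementation, and Section 5.4 derives the result for positive LPs.

Each column $j$ has a weight $w_j$, a pending gradient $q_j$ and a counter $k_j$. Each stored position has a *meter* $r_{ij}$, which starts at zero. The operation $\mathrm{Clear}(j)$ sets $q_j$, $k_j$ and all meters of column $j$ to zero. We write $\mathrm{clip}$ for projection onto $[\ell,u]$.

---

**Algorithm 1: `MG-LP`**

**Initialize:** accuracy $\epsilon\in(0,1]$ and an integer $w_0\ge1$. Set $\eta=\epsilon/4$, $K=0$ and $M=nw_0$. For every $j$, set $x_j=u$, $w_j=w_0$ and $q_j=k_j=0$.

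**At the start and after each update:**

1. For each column with $d_j>w_j$: double $w_j$ until $w_j\ge d_j$, add the resulting $w_j$ to $M$, set $x_j\leftarrow u$, and call $\mathrm{Clear}(j)$.
2. If $\mathrm{MG}(x)\le\epsilon$, wait for the next update.
3. Choose $i\in\arg\max_{i'}\mathrm{gap}_{i'}(x)$. If $a_i=0$ or $K>8LM/\epsilon^2$, **halt**.
4. Let $\lambda=\min_{j:a_{ij}\ne0}\dfrac{\eta-r_{ij}}{|a_{ij}|x_j}$, and let $J$ attain the minimum.
5. For all $j$ with $a_{ij}\neq0$: $\ q_j\leftarrow q_j+\lambda a_{ij}$ and $r_{ij}\leftarrow r_{ij}+\lambda|a_{ij}|x_j$.
6. Set $r_{iJ}\leftarrow0$, $\ k_J\leftarrow k_J+1$ and $K\leftarrow K+1$.
7. If $k_J=w_J$: set $x_J\leftarrow\mathrm{clip}\left(\dfrac{x_J}{1+q_Jx_J/w_J}\right)$ and call $\mathrm{Clear}(J)$.
8. Go to line 2.

---

In words, the algorithm pushes along the row with the largest gap until one meter of that row is full. A variable moves only after its column has filled $w_j$ meters.

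**Theorem 2 (`MG-LP` on Systems with Arbitrary Signs).** *On any sequence of $T$ updates, Algorithm 1 has the following guarantees.*

1. *After each update it either holds $x\in\mathcal X$ with $\mathrm{MG}(x)\le\epsilon$ or halts. It halts only if the systems seen so far are not aligned.*
2. *Its recourse is $O\big((n+N/w_0)L/\epsilon^2\big)$.*
3. *It can be implemented in total time $O\big(((N+nw_0)L/\epsilon^2+T)\log N\big)$.*

The choice $w_0=1$ needs no advance knowledge of $N$. Even with no updates, the theorem gives a static solver: any system with a solution in $[\ell,u]^n$ is solved to entrywise backward error $\epsilon$ in time $O(NL\log N/\epsilon^2)$. This bound does not involve the signs or magnitudes of the coefficients.

### 5.1 Reduction Approach: From Maximum Gap to Regret

Call one execution of lines 4–7 a *step*. In step $s$, let $x^s$ be the point at the start of the step, $(a^s,b^s)$ the selected row as it stands at that time, and $\lambda_s$ the step length. We view $x^s$ as the play of an online learner and $g^s=\lambda_sa^s$ as its loss vector. Define
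$$\mathrm{Regret}(v):=\sum_{s=1}^K\langle g^s,x^s-v\rangle,\qquad W:=\sum_{s=1}^K\sum_{j=1}^n|g_j^s|\,x_j^s.$$
We call $|g^s_j|x^s_j$ the *load* of step $s$ on coordinate $j$, so $W$ is the total load.

**Lemma 1 (Reduction: Aligned LPs to Online Learning).** *If $x_\star$ satisfies all systems seen so far, then $\epsilon W\le\mathrm{Regret}(x_\star)$.*

*Proof of Lemma 1.* The selected row has gap greater than $\epsilon$, and $\langle a^s,x_\star\rangle\le b^s$. Hence
$$\langle g^s,x^s-x_\star\rangle\ge\lambda_s\big(\langle a^s,x^s\rangle-b^s\big)\ge\epsilon\lambda_s\langle|a^s|,x^s\rangle.$$
Summing over $s$ proves the claim. ∎

As in Kretzu et al. (2025), the number of constraints plays no role. Neither does the number of updates. It remains to show that the regret is at most $\epsilon W/2$ plus a fixed budget.

### 5.2 A Lazy Log-Barrier Learner

Before clipping, line 7 adds $q_J/w_J$ to $1/x_J$. This is a mirror descent step for the regularizer $-\sum_jw_j\ln x_j$, applied to a batch of gradients in one coordinate.

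**Lemma 2 (Regret of the Lazy Learner).** *After any number $K$ of steps, $W\ge\eta K$. Moreover, for every $v\in\mathcal X$,*
$$\mathrm{Regret}(v)\le LM+\frac\epsilon2W.$$

*Proof of Lemma 2.* The choice of $\lambda$ keeps every meter in $[0,\eta]$, so $\lambda\ge0$. The total amount ever added to meters is $W$, and each step removes exactly $\eta$ in line 6. This gives $W\ge\eta K$.

Fix a coordinate $j$. The calls to $\mathrm{Clear}(j)$ divide the steps into *epochs*, the last of which may be unfinished. Within an epoch, $x_j^s$ has a constant value $\xi$ and the weight has a constant value $w$.

Let $\omega$ be the load of the epoch on coordinate $j$. At the end of the epoch, before clearing, we have $\omega=\eta k_j+\sum_ir_{ij}$. Here $k_j\le w$, and line 1 ensures that $d_j\le w$ during every step. Therefore
$$\omega\le2\eta w=\epsilon w/2.$$
Let $q$ be the sum of $g_j^s$ over the epoch, and put $\theta=q\xi/w$. Then
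$$|\theta|\le\frac\omega w\le\frac\epsilon2\le\frac12,\qquad w\theta^2\le\frac\epsilon2\,\omega.\tag{1}$$
In particular, the denominator in line 7 is positive.

For $\zeta>0$, define
$$D(\zeta):=\frac{v_j}\zeta-1-\ln\frac{v_j}\zeta\ \ge0.$$
This function decreases on $(0,v_j]$ and increases on $[v_j,\infty)$. Since $v_j\in[\ell,u]$, clipping cannot increase it. Let $\xi^+=\mathrm{clip}(\xi/(1+\theta))$. Using $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$, we obtain
$$D(\xi^+)-D(\xi)\le\frac{\theta v_j}\xi-\ln(1+\theta)\le\theta\Big(\frac{v_j}\xi-1\Big)+\theta^2.$$
Together with (1), this bounds the epoch's contribution to the regret:
$$q(\xi-v_j)=w\theta\Big(1-\frac{v_j}\xi\Big)\le w\big(D(\xi)-D(\xi^+)\big)+\frac\epsilon2\,\omega.\tag{2}$$

Group the epochs of coordinate $j$ by their weight $w$. Each group is consecutive and starts at $\xi=u$. Within a group, each later epoch starts at the previous value of $\xi^+$. For the last epoch of a group, we use only $D(\xi^+)\ge0$. The first terms in (2) thus sum to at most
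$$wD(u)\le w\ln(u/v_j)\le wL.$$
The weights of all groups, over all coordinates, sum to at most $M$. Summing (2) completes the proof. ∎

*Proof of Theorem 2, parts 1 and 2.* Suppose that the systems seen so far are aligned. Lemmas 1 and 2 give $\epsilon W\le LM+\epsilon W/2$, so
$$K\le\frac W\eta\le\frac{8LM}{\epsilon^2}.$$
Also, no zero row has $b_i<0$. Hence the algorithm does not halt.

With or without alignment, line 3 ensures $K\le8LM/\epsilon^2+1$. The loop therefore terminates, which proves part 1.

Each weight added to $M$ in line 1 is less than $2d_j$, and is at least twice the previous weight of that column. The weights added for column $j$ thus sum to at most four times the final $d_j$. Consequently,
$$M\le nw_0+4N,\qquad K=O\big((nw_0+N)L/\epsilon^2\big).\tag{3}$$
A change in line 7 uses up at least $w_0$ steps, and a change in line 1 adds at least $w_0$ to $M$. The recourse is at most $(K+M)/w_0$, which proves part 2. ∎

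### 5.3 Computational Complexity

As written, lines 4 and 5 scan an entire row. We avoid the scan by giving each row a *clock* $y_i$, equal to the sum of the step lengths taken on that row.

*Proof of Theorem 2, part 3.* Each stored position keeps a timestamp $\tau_{ij}$ and a recorded meter $\hat r_{ij}$. Each column keeps a recorded gradient $\hat q_j$. The true values are represented by
$$r_{ij}=\hat r_{ij}+|a_{ij}|x_j(y_i-\tau_{ij}),\qquad q_j=\hat q_j+\sum_ia_{ij}(y_i-\tau_{ij}).\tag{4}$$
To *settle* a position, we move its two terms in (4) into $\hat r_{ij}$ and $\hat q_j$, and set $\tau_{ij}=y_i$. This takes constant time. We settle a position before changing $a_{ij}$ or $x_j$, and before resetting its meter. Thus (4) always holds.

Row $i$ keeps a heap of its nonzero positions, with keys
$$\tau_{ij}+\frac{\eta-\hat r_{ij}}{|a_{ij}|x_j}.$$
A key is the clock reading at which the meter becomes full, and it does not change when the clock advances. Each row also keeps $\langle a_i,x\rangle$ and $\langle|a_i|,x\rangle$, and a global heap holds the gaps. Positions are located through balanced search trees. The costs are as follows.

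- **Lines 2–6.** We read the largest gap and set $y_i$ to the least key of that row. By (4), this executes line 5. We then settle, reset and re-key the single position $(i,J)$. The cost is $O(\log N)$.
- **Line 7, when $k_J=w_J$.** We settle column $J$, compute the new $x_J$, and refresh the meters, keys, row sums and gaps that this column affects. The cost is $O(d_J\log N)\le O(w_J\log N)$. We charge it to the $w_J$ steps counted by $k_J$.
- **Line 1.** The same column operation costs $O(w_j\log N)$, for a total of $O(M\log N)$.
- **Updates.** Changing an entry affects one position and one gap, and costs $O(\log N)$. A deleted row is removed from the global heap, and its positions remain stored. Loading the initial system and all inserted rows costs $O(N\log N)$ in total.

The total time is $O((K+M+N+T)\log N)$, and (3) completes the proof. ∎

### 5.4 Positive LPs under Restricting Updates

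We can now answer the question from the introduction.

**Theorem 3 (Positive LPs).** *Let $\epsilon\in(0,1]$. A deterministic algorithm maintains an $\epsilon$-solution of a positive LP, or correctly declares it infeasible, through $T$ restricting updates in total time*
$$O\left(\Big(\frac{N\log(3nU/\epsilon)}{\epsilon^2}+T\Big)\log N\right).$$
*If an upper bound $\bar N\ge N$ is known, the same time bound holds with $\bar N$ in place of $N$, and the recourse is $O(n\log(3nU/\epsilon)/\epsilon^2)$.*

*Proof of Theorem 3.* Set $\epsilon'=\epsilon/3$, $u=U^2$ and $\ell=\epsilon'/(nU^2)$, so that $L=\ln(3nU^4/\epsilon)$. Run `MG-LP` with accuracy $\epsilon'$ on
$$Px\le(1+\epsilon')p,\qquad-Cx\le-c,\tag{5}$$
and declare infeasibility if it halts.

If $\mathrm{MG}(x)\le\epsilon'$, then
$$Px\le\frac{1+\epsilon'}{1-\epsilon'}\,p\le(1+\epsilon)p,\qquad Cx\ge\frac c{1+\epsilon'}\ge(1-\epsilon)c.$$
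Hence $x$ is an $\epsilon$-solution.

Now suppose that the current program has an exact solution $x^\circ$, and let $x_\star$ be its coordinatewise clipping to $[\ell,u]$. Clipping increases the left side of packing row $i$ by at most $nU\ell=\epsilon'/U\le\epsilon'p_i$. If a covering row contains a coordinate that was lowered to $u$, that coordinate alone contributes at least $u/U=U\ge c_i$. The left side of any other covering row does not decrease. Thus $x_\star$ satisfies the current version of (5).

Because the updates are restricting, $x_\star$ also satisfies every earlier version. The sequence is therefore aligned, and by Theorem 2 the algorithm has not halted. So a declaration of infeasibility is correct, and it stays correct under further restricting updates.

The bounds follow from Theorem 2 with $w_0=1$ and $w_0=\lceil\bar N/n\rceil$, respectively. ∎

The time bound matches that of Young's static algorithm up to logarithmic factors. The recourse bound does not depend on the number of constraints or updates. For $U=2n$ and $\epsilon$ in the range of Theorem 1, the two theorems show that the optimal deterministic recourse is $\Theta(n\log n/\epsilon^2)$.

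## 6 Relaxing the Monotonicity Assumption

The analysis uses monotonicity only to obtain a common solution. It therefore extends to arbitrary updates, at a cost that depends on how often the common solution must be replaced.

**Corollary 1 (Piecewise Aligned Sequences).** *Suppose a sequence of systems can be split into $k$ consecutive intervals, each aligned in $\mathcal X$. Without knowing $k$ or the intervals, one can maintain $x\in\mathcal X$ with $\mathrm{MG}(x)\le\epsilon$ in total time $O((kNL/\epsilon^2+T)\log N)$.*

*Proof.* Run `MG-LP` with $w_0=1$, and restart it on the current system whenever it halts. By Theorem 2, a run cannot halt in the interval in which it started. Hence there are at most $k$ runs. ∎

Restarting also lets us optimize a cost.

**Corollary 2 (Minimum Cost).** *Let $h\in[1/U,U]^n$. Consider a positive LP with at least one covering row, under restricting updates, and let $\mathrm{OPT}$ be the least value of $\langle h,x\rangle$ over its current exact solutions. In total time $\tilde O(N/\epsilon^3+T)$, one can maintain an $\epsilon$-solution of cost at most $(1+\epsilon)^2\,\mathrm{OPT}$, or correctly declare infeasibility.*

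*Proof.* Any covering row forces $\mathrm{OPT}\ge U^{-3}$. If the program is feasible, capping coordinates at $U^2$ shows that $\mathrm{OPT}\le nU^3$.

Add the packing row $\langle h,x\rangle\le H$, starting with $H=U^{-3}$, and apply Theorem 3 with range parameter $2nU^3$. If infeasibility is declared and $H\ge nU^3$, the original program is infeasible. If it is declared for a smaller $H$, multiply $H$ by $1+\epsilon$ and restart.

Each restart certifies that $\mathrm{OPT}$ exceeds the old budget, and $\mathrm{OPT}$ never decreases. Thus $H\le(1+\epsilon)\mathrm{OPT}$ throughout, and the maintained cost is at most $(1+\epsilon)H$. There are $O(\log(2nU)/\epsilon)$ restarts. ∎

## 7 Conclusions, Limitations & Future Work

We showed that positive LPs can be maintained under restricting updates in nearly linear total time, resolving the remaining monotone case of BKS. The solution treats all versions of the program as one aligned family, and applies the maximum-gap reduction with a log-barrier learner weighted by column sparsity. The same algorithm handles coefficients of arbitrary sign and can attain optimal recourse.

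Our time bounds are amortized, and the SETH lower bounds of BKS rule out comparable worst-case bounds. For general systems, the guarantee concerns backward error and needs a solution in a known box, whose logarithmic range $L$ may be large. Theorem 1 shows that $1/\epsilon^2$ is necessary for recourse, but it does not show that this factor must multiply $N$ in the running time. Future work could seek a bound of the form $\tilde O(N+T+(m+n)/\epsilon^2)$ for programs with $m$ rows.

## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.
- Y. Azar, U. Bhaskar, L. Fleischer and D. Panigrahi. Online mixed packing and covering. *SODA*, 2013.
- A. Bernstein, M. Probst Gutenberg and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. *FOCS*, 2020.
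- S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. *FOCS*, 2023.
- S. Bhattacharya, P. Kiss and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023.
- Y. Censor and A. Lent. Optimization of "log x" entropy over linear equality constraints. *SIAM Journal on Control and Optimization*, 1987.
- C. Chekuri and K. Quanrud. Randomized MWU for positive LPs. *SODA*, 2018.
- G. Cormode, S. Muthukrishnan and K. Yi. Algorithms for distributed functional monitoring. *SODA*, 2008.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
- A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. *ICALP*, 2022.
- B. Kretzu, K. Ullrich and Y. Efroni. Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811, 2025.
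- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 1964.
- N. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.
- N. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.

## Appendix A: Auxiliary Lemma for the Lower Bound, Theorem 1

**Lemma 3.** *In the construction of Theorem 1, with probability $1-o(1)$ as $n\to\infty$, all targets $z_j^t$ lie in $[1/n,n]$ and $z^R$ satisfies every inserted row.*

*Proof of Lemma 3.* Recall that $\delta\le1/2$ and $\delta^2R\le(\ln n)/64$.

*Range of the targets.* Put $X_j^t=\delta\sum_{s\le t}\sigma_j^s$. Since $\theta-\theta^2\le\ln(1+\theta)\le\theta$ for $|\theta|\le1/2$,
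$$X_j^t-\frac{\ln n}{64}\le\ln z_j^t\le X_j^t.$$
Hoeffding's maximal inequality gives
$$\Pr\Big[\max_{t\le R}|X_j^t|>\frac{\ln n}2\Big]\le2\exp\Big(-\frac{\ln^2n}{8\delta^2R}\Big)\le2n^{-8}.$$
A union bound over $j$ proves the first assertion.

*Feasibility.* Fix $k\le nR$. Condition on the $k$-th insertion occurring in stage $t$, and on the signs up to that stage. These signs determine both that event and the support $S$ of the row, where $|S|\ge n/8$. The later signs remain independent and uniform.

The variables $Z_j=z_j^R/z_j^t$ are then independent and positive, with mean one. They satisfy
$$\mathbb E Z_j^8\le\cosh(8\delta)^R\le e^{32\delta^2R}\le\sqrt n,\qquad\mathbb E(Z_j-1)^8\le1+\sqrt n.$$
Expand $\mathbb E\big(\sum_{j\in S}(Z_j-1)\big)^8$. Every term in which some index appears exactly once vanishes. There are $O(n^4)$ other terms, and Hölder's inequality bounds each by $1+\sqrt n$. Markov's inequality now gives
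$$\Pr\Big[\Big|\sum_{j\in S}(Z_j-1)\Big|>\epsilon|S|\Big]=O(n^{-7/2}\epsilon^{-8}).$$
Outside this event, $z^R$ satisfies the $k$-th row.

There are at most $nR=O(n\ln n/\epsilon^2)$ rows, and $\epsilon\ge n^{-1/5}$. The total failure probability is therefore
$$O(n^{-5/2}\epsilon^{-10}\ln n)=O(n^{-1/2}\ln n).\qquad∎$$

## Appendix B: Finite Precision

Suppose that $\epsilon$, $\ell$, $u$ and all data are integer multiples of $2^{-B}$, with absolute value at most $2^B$. We show that Theorem 2 holds with words of $O(B+\log(Nw_0))$ bits.

Take $\eta$ to be a power of two in $(\epsilon/32,\epsilon/16]$, and replace $L$ by an integer in $[L,3L]$. We make two further changes.

First, define the key of a position as the least multiple of $\eta2^{-2B}$, no smaller than its timestamp, at which its meter is at least $\eta$. Since $|a_{ij}|x_j\le2^{2B}$, no meter exceeds $2\eta$. Each step still removes at least $\eta$ from a meter, so $W\ge\eta K$. An epoch of weight $w$ has load at most $4\eta w$.

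Second, after clipping in line 7, round $x_J$ up to a multiple of $\eta^22^{-B}$. The result stays in $[\ell,u]$ and grows by a factor of at most $1+\eta^2$. Multiplying the argument of $D$ by a factor in $[1,1+\eta^2]$ increases $D$ by at most $\eta^2$. An epoch ending in line 7 has load at least $\eta w$, so all roundings together add at most $\eta W$ to the regret bound.

The proof of Lemma 2 now yields
$$\mathrm{Regret}(v)\le LM+5\eta W\le LM+\frac\epsilon2W.$$
With the halting threshold $2LM/(\epsilon\eta)$, the rest of the analysis is unchanged up to constants. Every stored number is a multiple of $2^{-O(B)}$ and has magnitude at most $2^{O(B)}\,\mathrm{poly}(Nw_0)$. Gaps are kept as fractions and compared by cross-multiplication.
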